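# Error Tolerance of the Variable-Metric Proximal Point Algorithm in Convex Minimization When the Metrics Never Settle Down

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variable-metric proximal point algorithm is known to withstand summable errors when the changes in metric are summable as well. The total amount of change then bounds how much an error can be magnified later. We ask what bounds the magnification if the metrics keep changing, and answer this for the minimization of a closed proper convex function that attains its minimum on a finite-dimensional space. If the metrics stay within a fixed factor of the underlying norm, the length of the iterate sequence is at most a constant times the sum of the initial distance to the solution set and the errors. The constant depends only on the dimension and that factor, and the iterations need not decrease the function. Behind this is a Lipschitz continuous Lyapunov function common to all the metrics. Consequences include convergence to a minimizer when the errors are summable and the proximal parameters are not, and a radius within which the algorithm runs on local information. The constant is not explicit, and it must grow at least exponentially with the factor, even in the plane.

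**Keywords:** *proximal point algorithm, variable metrics, summable errors, common Lyapunov functions, nested convex sets, localized executability, convex optimization*

## 1 Introduction

Let $\mathcal H$ be a Hilbert space of finite dimension $n$, and let $f$ be a closed proper convex function on $\mathcal H$. The problem is to

$$\text{find } \bar z\in Z:=\operatorname{argmin} f=(\partial f)^{-1}(0),\quad\text{where } Z\neq\emptyset \text{ is assumed.}\tag{1.1}$$

The proximal point algorithm [11], in the variable-metric form developed by Rockafellar in [14], approaches this through the iterations

$$z^{k+1}\approx P_k(z^k):=\operatorname{argmin}_z\Big\{f(z)+\frac1{2c_k}\|z-z^k\|_{B_k}^2\Big\}.\tag{1.2}$$

Here $c_k>0$, the mapping $B_k$ is self-adjoint and positive-definite, and $\|z\|_{B_k}^2=\langle z,B_kz\rangle$. The approximation is governed by tolerances $\varepsilon_k\ge0$ in one of two stopping criteria:

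$$\|z^{k+1}-P_k(z^k)\|_{B_k}\le\begin{cases}\text{(a)}\ \ \varepsilon_k,\\ \text{(b)}\ \ \varepsilon_k\min\{1,\|z^{k+1}-z^k\|_{B_k}\}.\end{cases}\tag{1.3}$$

The theory in [14], which covers all maximal monotone mappings, runs on two budgets. One is $\sum_k\varepsilon_k<\infty$. The other concerns factors $\alpha_k\ge1$ that bound the ratio of $\|\cdot\|_{B_k}$ to $\|\cdot\|_{B_{k-1}}$ and its reciprocal, with $B_{-1}=I$. It demands that

$$\beta_\infty:=\textstyle\prod_k\alpha_k<\infty,\tag{1.4}$$

which forces the metrics to converge. The two budgets interact in the estimate [14, (2.11)], where $\bar z^0$ is the projection of $z^0$ on $Z$:

$$\|z^k-\bar z^0\|\le\beta_\infty^2\Big[\operatorname{dist}(z^0,Z)+\sum\nolimits_j\varepsilon_j\Big].\tag{1.5}$$

Thus the second budget says how far an error charged to the first can be magnified. Both the global convergence and the localization in [14] rest on this.

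Our question is what happens to the errors when the second budget is unlimited. In place of (1.4), suppose only that for some $\beta\ge1$,

$$\beta^{-1}\|z\|\le\|z\|_{B_k}\le\beta\|z\|\quad\text{for all } z \text{ and } k.\tag{1.6}$$

*Can endless changes in metric magnify summable errors enough to destroy convergence?*

Neither of the usual measures of progress decides this. Distance to a solution is insensitive to small errors, but it can grow with every change in metric. The value of $f$ is indifferent to the metric, but an arbitrarily small error can move the iterate to a vastly larger level set, or out of $\operatorname{dom}f$. The concern is real: in Example 4.1, one error committed at the solution is doubled many times over by the exact iterations that follow.

The answer is nevertheless no. There is a constant $K$, depending only on $n$ and $\beta$, such that under (1.3a) and (1.6),

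$$\sum_{k<N}\|z^{k+1}-z^k\|\le K\Big[\operatorname{dist}(z^0,Z)+\sum_{k<N}\varepsilon_k\Big]\quad\text{for all }N.\tag{1.7}$$

The reason is that a third measure of progress always exists. It is a function $V$ that is Lipschitz continuous, like a distance, yet decreases under exact steps in every admissible metric, like $f$. Moreover it decreases by at least the length of the step.

Earlier results fall into three groups.

- Variable-metric convergence theorems that accommodate errors, such as those of Parente, Lotito and Solodov [10], Combettes and Vũ [3], Rockafellar [14], and recently Li, Rockafellar and Sun [8], impose a summability condition on the changes in metric.
- Frankel, Garrigos and Peypouquet [7] dispense with such a condition. They require descent in every iteration, along with the Kurdyka–Łojasiewicz inequality, which a convex function can fail to satisfy [2].
- Bounds on length that are independent of $f$ originate with Manselli and Pucci [9]. They were extended to self-contracted curves and sequences in [4] and [15], with algorithmic applications in [1] and relaxations in [5]. For optimization they concern exact descent in a fixed norm, where the level sets only shrink.

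We borrow from the third group the idea of recording progress in finitely many fixed directions. The obstacle to be overcome here is that errors let the iterates climb back through the level sets and descend through them again, any number of times. We know of no earlier length estimate that permits this.

Section 2 proves the geometric estimate and constructs $V$. Section 3 draws the conclusions for the algorithm and two of its relatives. Section 4 treats localization and shows by examples that $K$ has to be large and that subgradient mappings cannot be replaced by general monotone mappings.

## 2 A length estimate and a common Lyapunov function

Fix $\delta\in(0,1]$. A *$\delta$-chain* consists of points $x_0,\dots,x_N$ in $\mathcal H$, closed convex sets $C_1,\dots,C_N$, and errors $e_1,\dots,e_N\ge0$ such that

$$x_k\in C_k,\ \text{ and for all } j,k \text{ either } C_j\subset C_k \text{ or } C_k\subset C_j,\tag{2.1}$$

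$$\delta\|x_k-x_{k-1}\|\le\operatorname{dist}(x_{k-1},C_k)+e_k.\tag{2.2}$$

The sets should be pictured as level sets of $f$. They may be visited in any order.

**Theorem 2.1** (length of a chain with errors). *There is a constant $\Lambda$, depending only on $n$ and $\delta$, such that every $\delta$-chain satisfies*

$$\sum_{k=1}^N\|x_k-x_{k-1}\|\le\Lambda\Big[\max_k\operatorname{dist}(x_0,C_k)+\sum_{k=1}^Ne_k\Big].\tag{2.3}$$

The proof is an induction on the set of normal directions that a chain may use. Let $\pi_k$ be the projection of $x_{k-1}$ on $C_k$. Let $u_k$ be the unit vector in the direction of $x_{k-1}-\pi_k$, with $u_k=0$ if $x_{k-1}\in C_k$. The affine function $\varphi_k(x)=\langle u_k,x-\pi_k\rangle$ is 1-Lipschitz, and

$$\varphi_k\le0\text{ on }C_k,\qquad\varphi_k(x_{k-1})=\operatorname{dist}(x_{k-1},C_k)\ge0.\tag{2.4}$$

For an interval of indices $(a,b]$, put

$$L(a,b)=\sum_{a<k\le b}\|x_k-x_{k-1}\|,\quad E(a,b)=\sum_{a<k\le b}e_k,\quad\omega(a,b)=\max\Big\{0,\max_{a<k\le b}\varphi_k(x_a)\Big\}.$$

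We write just $L,E,\omega$ for $(0,N]$. Each interval is itself a chain, starting from $x_a$, with the same $u_k$ and $\varphi_k$. Call it *$\Lambda$-tame* if

$$L(a,b)\le\Lambda\,[E(a,b)+\omega(a,b)].$$

Since $\varphi_k\le\operatorname{dist}(\cdot,C_k)$, a $\Lambda$-tame chain satisfies (2.3). An empty interval is tame for every $\Lambda$, and a single step is $\delta^{-1}$-tame by (2.2). For $a\le m\le b$ we have

$$\omega(m,b)\le\omega(a,b)+L(a,m).\tag{2.5}$$

Consequently, for $\Lambda\ge1$,

$$(a,m]\text{ and }(m,b]\ \Lambda\text{-tame}\quad\Longrightarrow\quad(a,b]\ 3\Lambda^2\text{-tame}.\tag{2.6}$$

Indeed, with $Q=E(a,b)+\omega(a,b)$, the two lengths are at most $\Lambda Q$ and $\Lambda(Q+\Lambda Q)$.

Let $\mathbb B$ be the closed unit ball. Call a nonempty compact convex set $R\subset\mathbb B$ *good* if there are $\eta>0$ and $\Lambda$ such that every $\delta$-chain having $\operatorname{dist}(u_k,R)\le\eta$ for all $k$ is $\Lambda$-tame.

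**Proposition** (the inductive step). *A nonempty compact convex set $R\subset\mathbb B$ is good if all its nonempty compact convex proper subsets are good.*

**Proof.** Suppose first that $R$ is a single point, and take $\eta=\delta/4$. For $k<N$, (2.4) gives

$$\varphi_k(x_{k-1})\le\langle u_k,x_{k-1}-x_k\rangle\le\langle u_N,x_{k-1}-x_k\rangle+2\eta\|x_k-x_{k-1}\|.$$

Summing (2.2), we get

$$\delta L\le E+2\eta L+\langle u_N,x_0-x_{N-1}\rangle+\varphi_N(x_{N-1})=E+2\eta L+\varphi_N(x_0).$$

The chain is therefore $2/\delta$-tame. From now on $R$ has more than one point.

*Step 1: constants.* Let $S$ be the subspace parallel to the affine hull of $R$, and let $\mathbb B_S=\mathbb B\cap S$. Choose $\hat u$ and $\gamma\in(0,1]$ with $\hat u+3\gamma\mathbb B_S\subset R$, and put $D=\hat u+\gamma\mathbb B_S$. Choose finitely many unit vectors $d_\nu\in S$ such that every unit vector of $S$ is within $\gamma/2$ of one of them. The sets

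$$R_\nu=\{u\in R\mid\langle d_\nu,u-\hat u\rangle\le2\gamma\}$$

are nonempty compact convex proper subsets of $R$, hence good. Let $\eta_0>0$ and $\Lambda_0\ge\delta^{-1}$ serve for all of them.

If a finite subset of $R$ lies in none of the sets $R_\nu$, then for every unit vector $d\in S$ it has an element $u$ with $\langle d,u-\hat u\rangle>\gamma$. By separation, *its convex hull contains $D$*.

Put $\Lambda_1=27\Lambda_0^4$ and $\lambda=1/(8\Lambda_1)$. Choose a finite set $F\subset R$ that comes within $\lambda\gamma$ of every point of $R$. Finally, put

$$\Lambda_2=\frac3\gamma(1+4\Lambda_1)^{|F|},\qquad\eta=\min\Big\{\eta_0,\frac1{16\Lambda_0\Lambda_2}\Big\}.$$

Consider a chain with $\operatorname{dist}(u_k,R)\le\eta$ for all $k$, and let $\bar u_k$ be the projection of $u_k$ on $R$. We will show that it is $66\Lambda_0\Lambda_1\Lambda_2$-tame.

*Step 2: blocks.* Call an interval *narrow* if its vectors $\bar u_k$ all lie in one $R_\nu$. Narrow intervals are $\Lambda_0$-tame. Starting with $t_0=0$, let $t_i$ be the least index for which $(t_{i-1},t_i]$ is not narrow, as long as there is one. This produces *blocks* $(t_{i-1},t_i]$ for $i=1,\dots,M$ and a narrow remainder $(t_M,N]$. We may assume $M\ge1$.

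Each block is a narrow interval followed by one step. By (2.6), every subinterval of the union of two consecutive blocks, or of a single block, is $\Lambda_1$-tame. By Step 1, the convex hull of the vectors $\bar u_k$ in any block contains $D$.

Let $\ell_i$ be the length of block $i$. By (2.1) the block has an index $m_i$ for which $C_{m_i}$ is the smallest of its sets. Put $y_i=x_{m_i}$. For $\sigma\ge0$, say that a point $x$ is *$\sigma$-inside block $i$* if $\varphi_k(x)\le\sigma$ for all $k$ in that block. Then

$$\langle v,x-y_i\rangle\le\ell_i+\sigma+\eta\|x-y_i\|\quad\text{for all }v\in D.\tag{2.7}$$

To see this, note that for $k$ in the block, $\varphi_k(y_i)\ge\varphi_k(x_{k-1})-\ell_i\ge-\ell_i$. Hence $\langle u_k,x-y_i\rangle\le\sigma+\ell_i$, and $v$ is within $\eta$ of a convex combination of these $u_k$.

*Step 3: transitions between blocks.* For $1\le i<M$, put $s_i=L(m_i,t_{i+1})$ and $E_i=E(m_i,t_{i+1})$. Then

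$$\ell_{i+1}\le s_i,\qquad\|y_{i+1}-y_i\|\le s_i,\qquad\textstyle\sum_iE_i\le2E.$$

Call $i$ *paid* if $s_i\le2\Lambda_1E_i$, and *unpaid* otherwise. Thus

$$\sum_{i\text{ paid}}s_i\le4\Lambda_1E.\tag{2.8}$$

Suppose $i$ is unpaid. Since $(m_i,t_{i+1}]$ is $\Lambda_1$-tame, it contains an index $k$ with

$$\varphi_k(y_i)>s_i/(2\Lambda_1)>0.$$

Then $y_i\notin C_k$, so $C_{m_i}\not\subset C_k$. This places $k$ in block $i+1$ and shows, by (2.1), that

$$C_{m_{i+1}}\subset C_{m_i}\quad\text{when } i \text{ is unpaid}.\tag{2.9}$$

The set $(1-\lambda)\bar u_k+\lambda D$ is a ball of radius $\lambda\gamma$ in the affine hull of $R$, centered in $R$. It therefore contains a point $v_i\in F$. We claim that, for every $x$ that is $\sigma$-inside block $i+1$,

$$\langle v_i,y_i-x\rangle\ge\frac{s_i}{4\Lambda_1}-\sigma-\eta\|y_i-x\|.\tag{2.10}$$

For each $j$ in block $i+1$ we have $\varphi_j(y_i)\ge\varphi_j(x_{j-1})-s_i\ge-s_i$, and so $\langle u_j,y_i-x\rangle\ge-s_i-\sigma$. For $j=k$ we have the better bound $s_i/(2\Lambda_1)-\sigma$. Now $v_i$ is within $\eta$ of $(1-\lambda)u_k+\lambda u'$ for some convex combination $u'$ of these $u_j$. Since

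$$\frac{1-\lambda}{2\Lambda_1}-\lambda\ge\frac1{4\Lambda_1},$$

the claim follows.

*Step 4: runs of blocks.* Cut the list of blocks $1,\dots,M$ at the paid transitions. This divides it into *runs* $p,\dots,q$ in which $p,\dots,q-1$ are all unpaid. A run may have $p=q$. By (2.9), $y_j$ is $0$-inside block $i$ whenever $p\le i\le j\le q$. Associate with each run the triple

$$(y_*,\sigma,L_*)=\begin{cases}(y_q,\ 0,\ L(m_p,m_q))&\text{if }q<M,\\ (x_0,\ \omega,\ L)&\text{if }q=M.\end{cases}$$

In either case $y_*$ is $\sigma$-inside every block of the run, $L(m_p,m_q)\le L_*$, and $\|y_i-y_*\|\le L_*$ for $p\le i\le q$. Put

$$\xi=y_p-y_*,\qquad A=\langle\hat u,\xi\rangle+\ell_p+\sigma+2\eta L_*.$$

We will show that

$$A\ge0\quad\text{and}\quad\sum_{p\le i<q}s_i\le\Lambda_2A.\tag{2.11}$$

Apply (2.7) to block $p$ and $x=y_*$, and maximize over $v\in D$. This gives $\gamma\|\xi_S\|\le A$, where $\xi_S$ is the projection of $\xi$ on $S$. In particular $A\ge0$. For $v\in F$, the vector $v-\hat u$ lies in $S$ and has norm at most 2, so

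$$\langle v,\xi\rangle+\sigma+2\eta L_*\le A+2\|\xi_S\|\le3A/\gamma.\tag{2.12}$$

Sort the indices $i\in[p,q)$ into classes according to the value of $v_i$. Let $i_1<\dots<i_h$ be the class belonging to some $v\in F$. Apply (2.10) at $i_l$ with $x=y_{i_{l+1}}$ and zero slack for $l<h$, and at $i_h$ with $x=y_*$ and slack $\sigma$. The inner products telescope, and by (2.12) we obtain

$$\frac1{4\Lambda_1}\sum_{l=1}^hs_{i_l}\le\langle v,y_{i_1}-y_*\rangle+\sigma+2\eta L_*\le\frac{3A}\gamma+\sum_{p\le i<i_1}s_i.$$

Order the classes by their first elements, and let $\Sigma_j$ be the sum of the $s_i$ over the first $j$ classes, with $\Sigma_0=0$. Every index preceding the first element of a class belongs to an earlier class. Hence

$$\Sigma_j+3A/\gamma\le(1+4\Lambda_1)(\Sigma_{j-1}+3A/\gamma).$$

There are at most $|F|$ classes, so (2.11) holds.

*Step 5: summation over the runs.* Let $Q=E+\omega$. Because the last run has $y_*=x_0$, the vectors $\xi$ of all the runs add up to

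$$(y_1-x_0)+\sum_{i\text{ paid}}(y_{i+1}-y_i).$$

The terms $\langle\hat u,\xi\rangle$ thus add up to at most $\ell_1+\sum_{i\text{ paid}}s_i$. The terms $\ell_p$ obey the same bound, since every run except the first is preceded by a paid transition. The slacks $\sigma$ add up to $\omega$, and the numbers $L_*$ to at most $2L$. Using $\ell_1\le\Lambda_1Q$ and (2.8), we find

$$\sum_{\text{runs}}A\le11\Lambda_1Q+4\eta L.$$

Together with (2.8) and (2.11), this yields

$$L(0,t_M)\le\ell_1+\sum_{i<M}s_i\le5\Lambda_1Q+\Lambda_2(11\Lambda_1Q+4\eta L)\le\Lambda_2(16\Lambda_1Q+4\eta L).$$

The remainder is narrow, so (2.5) gives $L(t_M,N)\le\Lambda_0[Q+L(0,t_M)]$. Altogether,

$$L\le\Lambda_0Q+2\Lambda_0L(0,t_M)\le33\Lambda_0\Lambda_1\Lambda_2Q+8\Lambda_0\Lambda_2\eta L.$$

The last term is at most $L/2$ by the choice of $\eta$. □

**Proof of Theorem 2.1.** It suffices to show that $\mathbb B$ is good. Suppose it is not, and consider the nonempty compact convex subsets of $\mathbb B$ that are not good.

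The intersection $R$ of a totally ordered family of such sets is nonempty, compact and convex. If $R$ were good with tolerance $\eta$, compactness would put some member of the family inside $R+(\eta/2)\mathbb B$, and that member would be good with tolerance $\eta/2$. So $R$ is not good. Zorn's lemma then furnishes a minimal set that is not good, contradicting the Proposition. □

The estimate can be stored in a single function. The device is the one by which Willems [16] defines the available storage of a dissipative system.

**Theorem 2.2** (a common Lipschitz Lyapunov function). *Let $\Gamma=1+2\Lambda$ for the constant $\Lambda$ in Theorem 2.1. For every closed proper convex $f$ with $Z\ne\emptyset$, there is a function $V:\mathcal H\to[0,\infty)$ with these properties:*

(a) *$V$ is Lipschitz continuous with constant $\Gamma$.*

(b) *$\operatorname{dist}(z,Z)\le V(z)\le\Gamma\operatorname{dist}(z,Z)$ for all $z$.*

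(c) *$V(p)+\|z-p\|\le V(z)$ whenever*

$$\operatorname{dist}\big(z,\{x\mid f(x)\le f(p)\}\big)\ge\delta\|z-p\|.\tag{2.13}$$

(d) *If $V$ is differentiable at $z\notin Z$ and $w\in\partial f(z)$, then $\|\nabla V(z)\|\ge1$ and the angle between $\nabla V(z)$ and $w$ is less than $\arcsin\delta$.*

**Proof.** Any finite sequence $x_0,\dots,x_N$ becomes a $\delta$-chain on setting

$$C_k=\{x\mid f(x)\le f(x_k)\},\qquad e_k=\max\{0,\ \delta\|x_k-x_{k-1}\|-\operatorname{dist}(x_{k-1},C_k)\}.$$

Define $V(z)$ as the supremum of $L-\Lambda E$ over all such sequences with $x_0=z$, allowing $N=0$.

Every $C_k$ contains $Z$, so Theorem 2.1 gives $V(z)\le\Lambda\operatorname{dist}(z,Z)$. Taking $N=1$ and $x_1$ the projection of $z$ on $Z$ gives $V(z)\ge\operatorname{dist}(z,Z)$. This proves (b).

With $x_1,\dots,x_N$ fixed, $L-\Lambda E$ is $(1+2\Lambda)$-Lipschitz in $x_0$. The finite supremum $V$ inherits this, proving (a). Under (2.13), the step from $z$ to $p$ can be prefixed without error to any sequence starting from $p$, proving (c).

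For (d), note that $w\neq0$, and let $d$ be a unit vector with $\langle w,d\rangle\ge\delta\|w\|$. The level set of $f$ at $z$ lies in the half-space $\{x\mid\langle w,x-z\rangle\le0\}$, so its distance from $z+td$ is at least $\delta t$ for $t>0$. By (c), $V(z+td)\ge V(z)+t$, and hence $\langle\nabla V(z),d\rangle\ge1$.

The choice $d=w/\|w\|$ shows that $\|\nabla V(z)\|\ge1$ and that the angle in question is acute. If that angle were at least $\arcsin\delta$, turning $d$ away from $\nabla V(z)$ through the angle $\arccos\delta$ would give $\langle\nabla V(z),d\rangle\le0$, a contradiction. □

Parts (a)–(c) use only that the level sets of $f$ are closed and convex and that the minimum is attained.

Part (d) bears on the Kurdyka–Łojasiewicz inequality. For smooth $f$, that inequality asks for a rescaling $\psi\circ f$, finite and continuous down to the minimum, whose gradient has norm at least 1. Such a rescaling need not exist for a convex function, even in the plane [2]. But if the direction of the gradient may be off by an arbitrarily small angle, a substitute always exists. Its gradient is also bounded *above*, independently of $f$, and this upper bound is what absorbs errors.

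## 3 Convergence without settling of the metrics

From here on, $V$ and $\Gamma$ correspond to $\delta=\beta^{-2}$ unless stated otherwise, and $K=(1+\Gamma)\beta$. We abbreviate

$$p^k=P_k(z^k),\qquad w^k=c_k^{-1}B_k(z^k-p^k)\in\partial f(p^k).$$

The choices of $B_k$, $c_k$ and the errors may depend in any way on the course of the computation.

**Theorem 3.1** (global tolerance of errors). *Let the iterations (1.2) for problem (1.1) satisfy (1.3a) and (1.6). Then for every $N$,*

$$\sum_{k<N}\big(\|p^k-z^k\|+\|z^{k+1}-p^k\|\big)\le K\Big[\operatorname{dist}(z^0,Z)+\sum_{k<N}\varepsilon_k\Big],\tag{3.1}$$

*and in particular (1.7) holds. If $\sum_k\varepsilon_k<\infty$, the sequence $z^k$ has finite length and converges to some $\bar z$. If also $\sum_kc_k=\infty$, then $\bar z\in Z$.*

**Proof.** Let $s=z^k-p^k$. By (1.6), both $\|s\|^2$ and $\|B_ks\|^2$ are at most $\beta^2\langle s,B_ks\rangle$. Therefore

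$$\langle w^k,s\rangle\ge\beta^{-2}\|w^k\|\,\|s\|.$$

Every $x$ with $f(x)\le f(p^k)$ has $\langle w^k,x-p^k\rangle\le0$, so that $\langle w^k,z^k-x\rangle\ge\langle w^k,s\rangle$. If $s\ne0$, then $w^k\neq0$, and we conclude that $\|z^k-x\|\ge\beta^{-2}\|s\|$. This is (2.13), which is trivial if $s=0$. Hence

$$V(p^k)+\|p^k-z^k\|\le V(z^k).\tag{3.2}$$

Since $\|z^{k+1}-p^k\|\le\beta\varepsilon_k$, the Lipschitz continuity of $V$ gives

$$V(z^{k+1})+\|p^k-z^k\|+\|z^{k+1}-p^k\|\le V(z^k)+K\varepsilon_k.$$

Summing and using Theorem 2.2(b), we get (3.1).

When the errors are summable, $z^k$ and $p^k$ have a common limit $\bar z$, and

$$\sum\nolimits_kc_k\|w^k\|\le\beta^2\sum\nolimits_k\|p^k-z^k\|<\infty.$$

If $\sum_kc_k=\infty$, a subsequence of $w^k$ must tend to 0. Then $0\in\partial f(\bar z)$, because the graph of $\partial f$ is closed. □

For linear convergence we use the same assumption as [14]. Recall that $\partial f$ is *metrically subregular* at $\bar z$ for 0 if there is $a'<\infty$ such that $\operatorname{dist}(z,Z)\le a'\|w\|$ for all pairs $(z,w)$ in its graph near $(\bar z,0)$. The infimum of such $a'$ is the *modulus*. There is now no limit metric in which to measure the rate, but $V$ can take over that role.

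**Theorem 3.2** (linear convergence under subregularity). *In Theorem 3.1, let (1.3b) hold with summable $\varepsilon_k\in[0,1)$, and let $c_\infty:=\liminf_kc_k\in(0,\infty]$. Suppose $\partial f$ is metrically subregular at the limit $\bar z$ for 0, with modulus $a$. Then for each $r$ with*

$$r>\frac{\Gamma\beta^2a}{\Gamma\beta^2a+c_\infty},$$

*we have $V(z^{k+1})\le rV(z^k)$ and $\|z^k-\bar z\|\le2V(z^k)$ for all large $k$.*

**Proof.** Let $s_k=\|p^k-z^k\|$. Criterion (1.3b) and the triangle inequality give

$$\|z^{k+1}-p^k\|\le\theta_ks_k,\qquad\theta_k=\beta^2\varepsilon_k/(1-\varepsilon_k)\to0.$$

Also $(p^k,w^k)\to(\bar z,0)$. Fix $a'>a$ and put $\mu_k=\Gamma\beta^2a'/c_k$. For large $k$, Theorem 2.2(b) and (3.2) yield

$$V(p^k)\le\Gamma a'\|w^k\|\le\mu_ks_k\le\mu_k[V(z^k)-V(p^k)].$$

Since $s_k\le V(z^k)$, it follows that

$$V(z^{k+1})\le V(p^k)+\Gamma\theta_ks_k\le\Big[\frac{\mu_k}{1+\mu_k}+\Gamma\theta_k\Big]V(z^k).$$

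Taking $a'$ near $a$ proves the first assertion. Furthermore $V(z^k)-V(z^{k+1})\ge(1-\Gamma\theta_k)s_k$, so eventually

$$\|z^{k+1}-z^k\|\le(1+\theta_k)s_k\le2[V(z^k)-V(z^{k+1})].$$

Summing from $k$ onward proves the second. □

This rate is much weaker than the one in [14, Theorem 2.2], and it does not replace that rate when (1.4) holds.

**Example 3.1** (multiplier methods with freely varying penalties). *Consider minimizing $f_0(x)$ over a nonempty closed convex set $X$ subject to $f_i(x)\le0$ for $i=1,\dots,n$, with all the functions finite and convex. Suppose the dual problem has an optimal solution with finite value. Let the penalties $c_{k,i}>0$ satisfy $\max_ic_{k,i}\le\beta^4\min_ic_{k,i}$, and put $c_k=(\max_ic_{k,i}\cdot\min_ic_{k,i})^{1/2}$. Let $x^{k+1}$ minimize*

$$f_0(x)+\sum_i\frac1{2c_{k,i}}\Big(\max\{0,y_i^k+c_{k,i}f_i(x)\}^2-(y_i^k)^2\Big)$$

*over $X$ to within $\varepsilon_k^2/(2c_k)$, and set $y_i^{k+1}=\max\{0,y_i^k+c_{k,i}f_i(x^{k+1})\}$. If $\sum_k\varepsilon_k<\infty$ and $\sum_kc_k=\infty$, then $y^k$ converges to a dual solution, and*

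$$\sum\nolimits_kc_{k,i}\max\{0,f_i(x^{k+1})\}<\infty\quad\text{for each } i.$$

**Detail.** Let $f$ be the negative of the dual objective, and let $B_k=\operatorname{diag}(c_k/c_{k,i})$, which satisfies (1.6). For equal penalties $c_k$, it is shown in [12, Proposition 6] that $\|y^{k+1}-P_k(y^k)\|^2/(2c_k)$ is at most the gap left in the minimization. Multiplying $f_i$ by $(c_{k,i}/c_k)^{1/2}$ and dividing $y_i$ by the same factor reduces iteration $k$ to that case and gives (1.3a). Theorem 3.1 applies. The last assertion follows from $c_{k,i}f_i(x^{k+1})\le y_i^{k+1}-y_i^k$. □

**Example 3.2** (forward-backward iterations with errors). *Let $f=g+h$ in (1.1), with $g$ closed proper convex, and $h$ convex with a $\mu$-Lipschitz gradient. Suppose $(\mu/2+\tau)I\preceq B_k\preceq\kappa I$ for fixed $\tau,\kappa>0$, and*

$$p^k=\operatorname{argmin}_z\Big\{g(z)+\langle\nabla h(z^k),z\rangle+\tfrac12\|z-z^k\|_{B_k}^2\Big\},\qquad\sum\nolimits_k\|z^{k+1}-p^k\|<\infty.$$

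*Then $z^k$ has finite length and converges to a point of $Z$.*

**Detail.** Put $s=z^k-p^k$. We have $B_ks-\nabla h(z^k)\in\partial g(p^k)$, and for every $x$,

$$h(p^k)\le h(x)+\langle\nabla h(z^k),p^k-x\rangle+\tfrac\mu2\|s\|^2.$$

Adding the subgradient inequality for $g$ gives

$$f(p^k)\le f(x)+\langle B_ks,z^k-x\rangle-\tau\|s\|^2.$$

Thus $f(x)\le f(p^k)<\infty$ implies $\|z^k-x\|\ge(\tau/\kappa)\|s\|$. This is (2.13) with $\delta=\tau/\kappa$, and finite length follows as in Theorem 3.1. The limit lies in $Z$, because the vectors $B_ks+\nabla h(p^k)-\nabla h(z^k)\in\partial f(p^k)$ tend to 0. □

For finite-dimensional minimization with unrelaxed steps, this removes the condition linking successive metrics in [3] while retaining summable errors.

## 4 Localization and the limits of the results

The local theory in [14, Section 3] concerns mappings that are monotone only within a set $\mathcal Z\times\mathcal W$. Its counterpart here is a mapping $T$ that satisfies, for some closed proper convex $f$ with $Z=\operatorname{argmin} f\ne\emptyset$,

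$$(\mathcal Z\times\mathcal W)\cap\operatorname{gph}T=(\mathcal Z\times\mathcal W)\cap\operatorname{gph}\partial f.\tag{4.1}$$

This is the situation for suitably localized subgradient mappings of variationally convex functions [13]. The localized subproblem is to

$$\text{find } p\in\mathcal Z\ \text{ such that }\ c_k^{-1}B_k(z^k-p)\in T(p)\cap\mathcal W.\tag{4.2}$$

**Theorem 4.1** (local execution with unsettled metrics). *Assume (4.1), (1.6), $c_k\ge1$ and $\sum_k\varepsilon_k<\infty$. Put*

$$\rho=K\Big[\operatorname{dist}(z^0,Z)+\sum\nolimits_k\varepsilon_k\Big],$$

*and suppose that $z^0+\rho\mathbb B\subset\mathcal Z$ and $\beta^2\rho\mathbb B\subset\mathcal W$. In each iteration, let $z^{k+1}$ be within $\varepsilon_k$, in the $B_k$ norm, of a solution of (4.2). Then every subproblem (4.2) has exactly one solution, the iterates stay in $\mathcal Z$, and they converge with finite length to a zero of $T$.*

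**Proof.** Suppose inductively that $z^0,\dots,z^k$ are iterates for $f$ as in Theorem 3.1. By (4.1), the only possible solution of (4.2) is $p^k=P_k(z^k)$. Apply (3.1) to the sequence extended by an exact step to $p^k$. This gives

$$\|p^k-z^0\|\le\rho,\qquad\|w^k\|\le\beta^2\|p^k-z^k\|\le\beta^2\rho.$$

Hence $p^k$ does solve (4.2), and the induction continues. By Theorem 3.1, the iterates remain in $z^0+\rho\mathbb B$ and converge with finite length to some $\bar z\in Z$. Since $(\bar z,0)\in\mathcal Z\times\mathcal W$, we have $0\in T(\bar z)$. □

The constant $K$ has thus taken the place of $\beta_\infty^2$ in (1.5). One might hope it could be a power of $\beta$, but it cannot.

**Example 4.1** (exponential magnification of one error). *Let $n=2$, and let $m\ge1$ be an integer with $\beta^2\ge18m$. For every $\varepsilon>0$ there are a finite convex $f$ with $Z=\{0\}$ and iterations satisfying (1.6) and $c_k\ge1$ that start at $z^0=0$, commit a single error of size $\varepsilon$, and reach a point of norm at least $2^m\varepsilon$. Any constant in (1.7) is therefore at least $2^{\lfloor\beta^2/18\rfloor}$ when $\beta^2\ge18$.*

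**Detail.** For $0\le k\le m$ and $1\le j\le m$, put

$$x_k=2^k(1,\ k/m),\qquad v_j=\big((j+\tfrac12)/m,\ -1\big).$$

Then $\langle v_j,x_k\rangle=2^k(j-k+\frac12)/m$. With parameters $\lambda,\mu>0$, define

$$f(z)=\lambda\max\Big\{\mu\|z\|,\ \max_j\,(4m)^{-j}\langle v_j,z\rangle\Big\}.$$

At $x_k$ with $k\ge1$, the terms with $j<k$ are negative. The term with $j=k+i$, $i\ge1$, is $(2i+1)(4m)^{-i}<1$ times the positive term with $j=k$. For small $\mu$, the gradient $\nabla f(\varepsilon x_k)$ therefore exists and is a positive multiple of $v_k$.

We have $\langle v_k,x_{k-1}-x_k\rangle=2^{k-1}/(2m)$, while $\|v_k\|\le\sqrt{13}/2$ and $\|x_{k-1}-x_k\|\le2^{k-1}\sqrt5$. The cosine of the angle between these two vectors is thus at least $1/(9m)\ge2\beta^{-2}$.

The matrix $\operatorname{diag}(t^2,t^{-2})$ sends $(t^{-1},t)$ to $(t,t^{-1})$. The cosine of the angle between those vectors is $2/(t^2+t^{-2})$, which takes every value in $[2\beta^{-2},1]$ as $t$ ranges over $[1,\beta]$. An orthogonal change of coordinates therefore produces $B_k$ satisfying (1.6) such that

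$$B_k(\varepsilon x_{k-1}-\varepsilon x_k)=c_k\nabla f(\varepsilon x_k)\quad\text{for some }c_k>0.$$

Taking $\lambda$ small makes all these $c_k$ at least 1. Start with $B_0=I$, $c_0=1$ and the inexact step $z^1=\varepsilon x_0$. Exact steps then give $z^{k+1}=\varepsilon x_k$ for $k=1,\dots,m$. □

Finally, the level sets of $f$ are essential. The following instance of the familiar instability of switched oscillators shows that (1.4) cannot simply be dropped from [14] in its full generality.

**Example 4.2** (failure for a monotone rotation). *For every $\beta>1$ there is a maximal monotone linear mapping $T$ on the plane, with $T^{-1}(0)=\{0\}$, for which the exact iterations $z^{k+1}=(I+B_k^{-1}T)^{-1}(z^k)$ can be unbounded under (1.6).*

**Detail.** Let $\theta=\pi/(2m)$ with $m\ge2$, let $T(z_1,z_2)=(-z_2,z_1)\tan\theta$, and let $B=\operatorname{diag}(\beta^2,\beta^{-2})$. In the coordinates $B^{1/2}z$, an iteration with $B_k=B$ rotates through the angle $\theta$ and contracts by $\cos\theta$.

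Hence $m$ such iterations carry a point on the first axis to the second axis, multiplying its norm by $\beta^2\cos^m\theta$. Another $m$ iterations with $B_k=B^{-1}$ return it to the first axis with the same factor. That factor exceeds 1 for large $m$. □

The compactness argument for Theorem 2.1 supplies no numerical value of $K$. How far the best constant lies above the lower bound in Example 4.1, and how it depends on the dimension, are questions we have not resolved.
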